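# The Price of Centering Regret Bounds with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online linear optimization over subsets of the Euclidean unit ball in $\mathbb R^N$, with losses of norm at most 1 and switching cost $c\|x-x'\|_2$, where $0<c\le1$. Gofer (2014) proved a regret bound of $O(\sqrt{Q+c\Lambda})$, where $Q$ bounds the quadratic variation of the losses and $\Lambda$ bounds their total length. We ask whether these quantities can be replaced by their counterparts $V$ and $\Gamma$ measured around the mean loss, as is possible without switching costs.

We show that they cannot. For any fixed $c,V,\Gamma>0$, the minimax regret over $T$ rounds, in the worst case over dimensions and decision sets, is $(1+o(1))\,c\sqrt{\ln T/\ln\ln T}$. More generally, for known bounds satisfying $T^{-1/2}\le V\le\Gamma\le\sqrt{VT}$, it is

$$\Theta\Big(1+\sqrt{V+c\Gamma+c^2\nu}\Big),\qquad \nu=\frac{\ln T}{\ln(2+c\ln T/\Gamma)}.$$

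In dimension $N$ we give an algorithm that replaces $\nu$ by $N\ln(2N)$, and we show that any horizon-free replacement must be $\Omega(N)$. Lazy gradient descent with a fixed learning rate has no such horizon-free guarantee, even for constant losses in dimension three.

**Keywords:** Online Linear Optimization, Switching Costs, Variation Bounds, Lower Bounds, Convex Body Chasing

## 1. Introduction

In online linear optimization (OLO), a learner $A$ repeatedly selects a point $x_t$ from a non-empty compact convex set $\mathcal K$. It then observes a loss vector $\ell_t$ and pays $\ell_t\cdot x_t$. When it also pays a normed switching cost (SC), its performance over $T\ge2$ rounds is measured by the *augmented regret*

$$\widetilde R_{A,T}=\sum_{t=1}^T\ell_t\cdot x_t-\min_{u\in\mathcal K}\sum_{t=1}^T\ell_t\cdot u+c\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|.$$

Throughout, norms are Euclidean, $\mathcal K$ lies in the unit ball $B\subset\mathbb R^N$, $\|\ell_t\|\le1$, and $0<c\le1$.

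A loss sequence that hardly changes should be easy for such a learner, which can estimate the typical loss vector, move to the best response, and stay there. This paper determines how far that intuition is correct.

### 1.1. Existing Bounds and Notions of Variation

Gofer (2014) showed that a bound $Q$ on $\sum_t\|\ell_t\|^2$ does not suffice to bound the augmented regret. He also showed that Regularized Follow the Leader (RFTL) does achieve a bound if, in addition, $\sum_t\|\ell_t\|\le\Lambda$. For its Euclidean instance, lazy Online Gradient Descent (OGD), his Theorem 7 gives

$$\widetilde R_{A,T}\le\sqrt{2(Q+c\Lambda)}.\tag{1}$$

Neither $T$ nor $N$ appears in (1). However, $Q$ and $\Lambda$ grow linearly with $T$ even for a constant non-zero sequence.

Hazan and Kale (2010) measure variation around the mean $\mu=\frac1T\sum_t\ell_t$. Write

$$V_T=\sum_{t=1}^T\|\ell_t-\mu\|^2,\qquad\Gamma_T=\sum_{t=1}^T\|\ell_t-\mu\|$$

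for their variation and for the corresponding *centered length*. Without SCs, they obtain regret $O(1+\sqrt{V_T})$, again with no dependence on $T$ or $N$.

Gofer's conclusion asks for augmented regret bounds involving this variation, and for alternatives to $\Lambda$. He remarks that a related lemma of Hazan and Kale needs a bound on the horizon. The natural common strengthening of the two results would be $O(1+\sqrt{V+c\Gamma})$, given $V_T\le V$ and $\Gamma_T\le\Gamma$.

### 1.2. Contributions in This Paper

We show that this strengthening is false, and we identify the missing term. Let $\mathcal M_N(T,V,\Gamma)$ be the minimax augmented regret for the worst decision set in dimension $N$, and put

$$\nu=\frac{\ln T}{\ln(2+c\ln T/\Gamma)}.$$

Our first contribution is a lower bound. For $T^{-1/2}\le V\le\Gamma\le\sqrt{VT}$,

$$\mathcal M_N(T,V,\Gamma)=\Omega\Big(1+\sqrt{V+c\Gamma+c^2\min\{N,\nu\}}\Big).\tag{2}$$

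It holds for randomized learners facing an oblivious adversary. The conditions $V\le\Gamma\le\sqrt{VT}$ only remove redundancy, up to constants, since every sequence satisfies $V_T\le2\Gamma_T$ and $\Gamma_T\le\sqrt{TV_T}$.

Our second contribution is a pair of algorithms. For all known $V,\Gamma>0$ they give

$$\mathcal M_N(T,V,\Gamma)=O\Big(1+\sqrt{V+c\Gamma+c^2\min\{N\ln(2N),\nu\}}\Big).\tag{3}$$

In the range of (2), the two bounds match whenever $N\ge\nu$ or $V+c\Gamma\ge c^2N\ln(2N)$. Elsewhere in that range they differ by a factor of $O(\sqrt{\ln(2N)})$, which we do not remove.

Finally, we find the exact leading constant for fixed budgets. If $c,V,\Gamma>0$ are fixed, $T\to\infty$, and $N\ge\ln T/\ln\ln T$, then

$$\mathcal M_N(T,V,\Gamma)=(1+o(1))\,c\sqrt{\frac{\ln T}{\ln\ln T}}.\tag{4}$$

The leading term does not depend on $V$ or $\Gamma$. By comparison, an exactly constant sequence can be handled with augmented regret at most 4. An arbitrarily small positive budget therefore has the same asymptotic effect as a large one.

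### 1.3. Related Work

Repeating a random loss over a block of rounds is a standard way to prove lower bounds with SCs (Geulen et al., 2010). It supplies the $c\Gamma$ term in (2). Zhao et al. (2022) proved an impossibility result for variation-type bounds for experts with SCs. Our lower bound applies even when a *first-order* measure of variation is arbitrarily small. Mhaisen and Iosifidis (2026) bound the individual moves of lazy OGD through deviations from the running mean. Proposition 3 limits what such estimates can give for total movement.

Our construction uses the nested faces of a cube, as in the convex body chasing lower bound of Friedman and Linial (1993). We enforce these faces through losses of negligible variation, and we determine how many can be enforced in $T$ rounds.

Our horizon-free algorithm borrows the Steiner point argument and the Gaussian-weighted centroid of an enlarged body from Bubeck et al. (2020); see also Sellke (2020). The $O(\sqrt{N\log N})$ nested chasing bound of Bubeck et al. was recently improved to $O(\sqrt N)$ (arXiv:2612.21049). Sarkar and Chakrabartty (2026) apply nested chasing to optimization with shrinking feasible sets. In our problem the feasible set is fixed, and the chasing cost must combine additively with $\sqrt{V+c\Gamma}$.

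We also use optimistic updates (Chiang et al., 2012; Rakhlin and Sridharan, 2013) and exponential weights with a Gaussian prior (van der Hoeven et al., 2018).

**Outline** Section 2 fixes notation, and Section 3 proves the lower bounds. Section 4 gives the dimension-free upper bounds and completes the proof of (4). Section 5 gives the horizon-free bound. Standard facts and deferred proofs appear in the appendices.

## 2. Additional Notation and Preliminaries

Given $V,\Gamma>0$, a loss sequence is *valid* if $V_T\le V$ and $\Gamma_T\le\Gamma$. We define

$$\mathcal M_N(T,V,\Gamma)=\sup_{\mathcal K\subseteq B}\ \inf_A\ \sup_{\text{valid }\ell_1,\dots,\ell_T}\mathbb E[\widetilde R_{A,T}].$$

The learner may randomize. It knows $\mathcal K,T,V,\Gamma$ and $c$, but not $\mu$. All our algorithms are deterministic, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

We write $d_t=\ell_t-\mu$ for the deviations, $\Pi$ for Euclidean projection onto $\mathcal K$, and $\mathbf e_j$ for the standard basis vectors. The point $u$ is a best fixed decision, so it minimizes $\mu\cdot x$ over $\mathcal K$. For every vector $m$,

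$$V_T\le\sum_t\|\ell_t-m\|^2,\qquad\Gamma_T\le2\sum_t\|\ell_t-m\|.\tag{5}$$

The second inequality holds because $T\|\mu-m\|\le\sum_t\|\ell_t-m\|$.

## 3. Infeasibility of Purely Centered Regret Bounds

We begin with the idea. The adversary reveals a vector one coordinate at a time. Each coordinate is much smaller than the previous one, and is followed by a much longer block of rounds. Over its own block, a coordinate accumulates enough loss to justify a move. It contributes to the deviation only *before* it is revealed, and that period is comparatively short.

We will use the following observation. If $\|v\|=1$, then on any block of rounds $s,\dots,s+b-1$,

$$\frac cb\sum_{t=s}^{s+b-1}v\cdot x_t+c\sum_{t=s}^{s+b-2}\|x_{t+1}-x_t\|\ \ge\ c\,v\cdot x_s.\tag{6}$$

Indeed, each $v\cdot(x_s-x_t)$ is at most the total movement within the block.

**Lemma 1** *Let $n\ge1$ and $b,\rho\ge2$ be integers with $b\rho^n\le T$, and let $\mathcal K=[-n^{-1/2},n^{-1/2}]^n$. For every learner there is a sequence with $V_T\le2/b$ and $\Gamma_T\le4cn/\rho$ on which $\mathbb E[\widetilde R_{A,T}]\ge c\sqrt n$.*

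**Proof** Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and set

$$b_j=b\rho^{j-1},\qquad v_j=\sum_{i\le j}\frac c{b_i}\,\xi_i\mathbf e_i.$$

The sequence starts with $n$ blocks, where block $j$ consists of $b_j$ copies of $v_j$. These blocks occupy at most $b\rho^n$ rounds. All remaining losses equal $v_n$.

Summing geometric series gives $\|v_j\|\le2c/b\le1$, and $\|v_n-v_j\|\le2c/(\rho b_j)$. Hence

$$\sum_t\|\ell_t-v_n\|\le\frac{2cn}\rho,\qquad\sum_t\|\ell_t-v_n\|^2\le\sum_j\frac{4c^2}{\rho^2b_j}\le\frac2b,$$

and (5) gives the bounds on $V_T$ and $\Gamma_T$.

The best decision is $u=-n^{-1/2}(\xi_1,\dots,\xi_n)$. In every round, every coordinate contributes a non-negative amount to $\ell_t\cdot(x_t-u)$. We may therefore retain, in block $j$, only coordinate $j$ and the SCs within the block. If that block starts at round $s_j$, then (6) yields

$$\widetilde R_{A,T}\ge c\sum_{j=1}^n\big(\xi_j\mathbf e_j\cdot x_{s_j}+n^{-1/2}\big).$$

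Since $x_{s_j}$ is independent of $\xi_j$, the right side has expectation $c\sqrt n$. Some fixed choice of signs therefore forces at least this expected augmented regret. ■

**Theorem 2** *(i) If $T^{-1/2}\le V\le\Gamma\le\sqrt{VT}$, then (2) holds for every $N\ge1$.*

*(ii) For fixed $c,V,\Gamma>0$ and $N\ge\ln T/\ln\ln T$, we have $\mathcal M_N(T,V,\Gamma)\ge(1-o(1))\,c\sqrt{\ln T/\ln\ln T}$ as $T\to\infty$.*

**Proof** (i) The bound $\Omega(1+\sqrt{V+c\Gamma})$ follows from standard one-dimensional constructions, given in Appendix B. It suffices when $\nu<8$. Otherwise, take

$$n=\min\{N,\lfloor\nu/8\rfloor\},\qquad b=\lceil2\sqrt T\rceil,\qquad\rho=2+\lfloor4cn/\Gamma\rfloor.$$

Then $2/b\le V$ and $4cn/\rho\le\Gamma$. Since $\nu\le2\ln T$, we have $\rho\le2+c\ln T/\Gamma$, and thus $2\le\rho^n\le T^{1/8}$. It follows that $b\rho^n\le3T^{5/8}\le T$. Lemma 1 now gives the lower bound $c\sqrt n$.

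(ii) Fix $\varepsilon\in(0,1)$. Take $n=\lfloor(1-\varepsilon)\ln T/\ln\ln T\rfloor$, $b=2+\lceil2/V\rceil$, and $\rho$ as above. For large $T$ we have $\rho\le\ln T$, so $b\rho^n\le bT^{1-\varepsilon}\le T$. Apply Lemma 1 and let $\varepsilon\to0$. ■

Thus no function of $V$, $\Gamma$ and $c$ alone bounds the augmented regret. For the algorithm behind (1), the obstruction is stronger and already appears in dimension three.

**Proposition 3** *Fix $\eta>0$ and let $A$ be lazy OGD, $x_t=\Pi(-\eta\sum_{s<t}\ell_s)$. For every sufficiently large $T$ there are a polytope $\mathcal K\subseteq B\subset\mathbb R^3$ and a constant loss sequence for which $\widetilde R_{A,T}=\Omega(c\sqrt{\ln T})$.*

The proof is in Appendix B.

## 4. Matching Dimension-Free Bounds

Both algorithms in this section forecast $\mu$ from the most recent half of the history. Let $I_t=\{s:t/2<s\le t\}$, let $m_t$ be the average of $\ell_s$ over $I_t$, and put $\delta_t=\|m_t-\mu\|$. The following estimates are proved in Appendix B.

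**Lemma 4** *On a valid sequence, $\sum_t\delta_t\le2\Gamma$, $\sum_t\delta_t^2\le2V$, and $\sum_{t\ge2}t\|m_t-m_{t-1}\|\le8\Gamma$.*

### 4.1. The Optimal Rate

The first algorithm moves ahead of gradient descent, in the direction suggested by its forecast. If the forecast stays accurate, the resulting gain pays for the move. It then remains to count the inaccurate forecasts.

Fix $\eta>0$ and put $\gamma=40\eta c$. The algorithm keeps a state $y\in\mathcal K$, initially arbitrary, and plays it in round 1. The other rounds are divided into phases. A phase beginning after round $t$ proceeds as follows.

1. Set $m=m_t$ and $y(\tau)=\Pi(y-2\eta\tau m)$. Let $\tau^*$ be the least real $\tau\in[1,T]$ with $\|y(\tau)-y\|\ge\gamma$, or $T$ if there is none. Put $a=y(\tau^*)$.
2. Play $a$ in rounds $t+1,\dots,t+n$. Here $n\ge1$ is the first integer for which $n=\lfloor\tau^*\rfloor$, or $\|\sum_{s=t+1}^{t+n}(\ell_s-m)\|>c$, or $t+n=T$.
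3. Let $G=\sum_{s=t+1}^{t+n}\ell_s$, and replace $y$ by $y^+=\Pi(y-\eta G)$.

A phase is *complete* if $n=\lfloor\tau^*\rfloor$, and *interrupted* otherwise. Let $J$ be the number of interrupted phases.

**Lemma 5** *On a valid sequence, $\widetilde R_{A,T}\le2+2/\eta+60\eta V+190\eta c^2J$.*

**Proof** Consider one phase, and write

$$\alpha=\|a-y\|,\qquad\beta=\|y^+-y\|,\qquad w=\|\ell_{t+n}-m\|.$$

The stopping rule gives $\|G-nm\|\le c+w$. The optimality condition for $y^+$ gives

$$G\cdot(y^+-u)\le P-\frac{\beta^2}{2\eta},\qquad\text{where } P=\frac{\|y-u\|^2-\|y^+-u\|^2}{2\eta}.$$

The function $f(\tau)=\min_{x\in\mathcal K}\{\tau m\cdot x+\|x-y\|^2/(4\eta)\}$ is concave with $f(0)=0$, and the minimum is attained at $y(\tau)$. Therefore

$$nm\cdot y^++\frac{\beta^2}{4\eta}\ \ge\ f(n)\ \ge\ \frac n{\tau^*}f(\tau^*)\ =\ nm\cdot a+\frac n{\tau^*}\frac{\alpha^2}{4\eta}.$$

Charge the phase for the route $y\to a\to y^+$, whose length is at most $2(\alpha+\beta)$. By the triangle inequality, these charges cover all SCs. Let $C$ be the regret of the phase against $u$ plus its charge, and put $\zeta=3c+w$. The preceding inequalities give

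$$
\begin{aligned}
C&\le P+\zeta(\alpha+\beta)-\frac{\beta^2}{4\eta}-\frac n{\tau^*}\frac{\alpha^2}{4\eta}\\
&\le P+90\eta c^2+10\eta w^2+\frac{\alpha^2}\eta\Big(\frac1{16}-\frac n{4\tau^*}\Big).
\end{aligned}
$$

Here we used $\zeta\beta\le\eta\zeta^2+\beta^2/(4\eta)$, $\zeta\alpha\le4\eta\zeta^2+\alpha^2/(16\eta)$, and $\zeta^2\le18c^2+2w^2$.

In a complete phase, $n/\tau^*\ge1/2$. Also $\tau^*<T$, because $n\le T-1$, so $\alpha\ge\gamma$. The last term is then at most $-100\eta c^2$. In an interrupted phase, $\tau^*>1$, so continuity gives $\alpha\le\gamma$. The last term is then at most $100\eta c^2$.

Now sum over phases. The terms $P$ telescope to at most $2/\eta$. Since $w^2\le2\|d_{t+n}\|^2+2\delta_t^2$, Lemma 4 gives $\sum w^2\le6V$. Round 1 contributes at most 2. ■

The next lemma shows that the geometric blocks of Lemma 1 are, up to constants, the most effective way to defeat the forecasts.

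**Lemma 6** *On a valid sequence, $J\le1+22\Gamma/c+8\nu$.*

**Proof** Discard the last phase. Every other interrupted phase satisfies

$$c<\sum_{s=t+1}^{t+n}\|d_s\|+n\delta_t.$$

The sum exceeds $c/2$ in at most $2\Gamma/c$ phases. Consider the remaining interrupted phases, for which $n\delta_t>c/2$.

For $i\ge0$, let $\Gamma^{(i)}$ be the sum of $\|d_s\|$ over rounds with $2^{i-1}<s<2^{i+1}$. Then $\sum_i\Gamma^{(i)}\le2\Gamma$. If $2^i\le t<2^{i+1}$, then $\delta_t\le2\Gamma^{(i)}/t$, and hence

$$n>\frac{ct}{4\Gamma^{(i)}}.\tag{7}$$

For a given $i$, the phases that also have $t+n<2^{i+1}$ have total length below $2^i$. By (7) there are at most $4\Gamma^{(i)}/c$ of them, and so at most $8\Gamma/c$ over all $i$.

At most one further phase remains for each $i$. Suppose there are $k\ge1$ such phases. The product of $(t+n)/t$ over all phases is $T$. The function $x\mapsto\ln(1+c/(4x))$ is convex and decreasing, so (7) and Jensen's inequality give

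$$k\ln\Big(1+\frac{ck}{8\Gamma}\Big)\le\ln T.$$

Put $X=c\ln T/\Gamma$. If $1+ck/(8\Gamma)\ge\sqrt{2+X}$, then $k\le2\nu$. Otherwise $k\le8(\Gamma/c)\sqrt{2+X}$. Since $\ln x\le\sqrt x$, we also have

$$\nu=\frac\Gamma c\cdot\frac X{\ln(2+X)}\ge\frac\Gamma c\big(\sqrt{2+X}-\sqrt2\big).$$

In both cases $k\le8\nu+12\Gamma/c$. Adding the counts proves the lemma. ■

Combining Lemmas 5 and 6, with $\eta=(V+c\Gamma+c^2(1+\nu))^{-1/2}$, gives the following.

**Theorem 7** *For every $\mathcal K\subseteq B$ and known $T$ and $V,\Gamma>0$, the algorithm above has $\widetilde R_{A,T}=O(1+\sqrt{V+c\Gamma+c^2\nu})$ on every valid sequence.*

### 4.2. The Optimal Constant

When $\Gamma$ is fixed, we can afford a term linear in $\Gamma$. A simpler algorithm then attains the constant in Theorem 2(ii).

Fix an integer $\rho\ge2$, and put $n=\lceil\log_\rho T\rceil$ and $\eta=1/(c\sqrt n)$. Epoch $j\in\{1,\dots,n\}$ consists of the rounds with $\rho^{j-1}<t\le\rho^j$. Play $x_1=\Pi(0)$, and in epoch $j$ play

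$$x_t=\Pi(-\eta\rho^jm_{t-1}).$$

**Theorem 8** *On every valid sequence, this algorithm satisfies*

$$\widetilde R_{A,T}\le c\sqrt n+2+8\Gamma+\frac{12\rho\Gamma}{\sqrt n}.$$

*Consequently, (4) holds for fixed $c,V,\Gamma>0$ and $N\ge\ln T/\ln\ln T$.*

**Proof** Let $g(x)=\mu\cdot(x-u)$, which lies in $[0,2]$ on $\mathcal K$. The standard regret is at most $2\Gamma+\sum_tg(x_t)$.

We first consider an ideal learner that knows $\mu$. Put $s_0=0$ and $s_j=\rho^j$ for $j\ge1$. The point $z_j=\Pi(-\eta s_j\mu)$ minimizes $F_j(x)=s_jg(x)+\|x\|^2/(2\eta)$ over $\mathcal K$. Strong convexity of $F_{j-1}$ gives

$$F_j(z_j)-F_{j-1}(z_{j-1})\ge(s_j-s_{j-1})g(z_j)+\frac{\|z_j-z_{j-1}\|^2}{2\eta}.$$

We have $F_0(z_0)\ge0$ and $F_n(z_n)\le F_n(u)\le1/(2\eta)$. Summing, and using $cx\le x^2/(2\eta)+\eta c^2/2$, we obtain

$$\sum_{j=1}^n\Big((s_j-s_{j-1})g(z_j)+c\|z_j-z_{j-1}\|\Big)\le\frac1{2\eta}+\frac{n\eta c^2}2=c\sqrt n.\tag{8}$$

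We next compare losses. For $t$ in epoch $j$, optimality of $x_t$ and non-expansiveness of $\Pi$ give

$$s_jm_{t-1}\cdot(x_t-z_j)\le\frac{\|z_j\|^2-\|x_t\|^2}{2\eta}\le\frac{\|z_j-x_t\|}\eta\le s_j\delta_{t-1}.$$

Thus $g(x_t)\le g(z_j)+3\delta_{t-1}$. By Lemma 4, the standard regret is at most $2+8\Gamma+\sum_j(s_j-s_{j-1})g(z_j)$.

Finally, we compare movement. Split the move after round $t$ into a change of forecast, followed by a change of scale if a new epoch begins. The first part is absent for $t=1$. For $t\ge2$ it has length at most $\eta\rho t\|m_t-m_{t-1}\|$, and these lengths sum to at most $8\eta\rho\Gamma$.

The second part occurs at $t=\rho^{j-1}$. It leads from $\Pi(-\eta s_{j-1}m_t)$ to $\Pi(-\eta s_jm_t)$, so its length is at most $\|z_j-z_{j-1}\|+2\eta\rho t\delta_t$. The windows $I_t$ at these times are disjoint, so the corresponding terms $t\delta_t$ sum to at most $2\Gamma$.

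The total movement is therefore at most $\sum_j\|z_j-z_{j-1}\|+12\eta\rho\Gamma$. Together with (8), this proves the bound.

For the last claim, take $\rho=\lceil\ln T/(\ln\ln T)^2\rceil$. Then $n\sim\ln T/\ln\ln T$ and $\rho=o(n)$, so the bound matches Theorem 2(ii). ■

## 5. A Horizon-Free Bound

With $N$ fixed and $T$ large, Lemma 1 forces augmented regret $c\sqrt N$ for any $V,\Gamma>0$. We now show that an additive $O(c\sqrt{N\ln(2N)})$ suffices for every horizon.

The algorithm of Section 4.1 pays for every inaccurate forecast, even if the error is irrelevant to its decision. Our next algorithm handles such errors within a small ball. It waits until the losses give a reason to leave that ball, and then advances far enough to recover the cost of waiting.

The following crude bound, proved in Appendix B, is used inside the small balls.

**Lemma 9** *Let $\mathcal C\subset\mathbb R^N$ be non-empty, compact and convex, with diameter at most $2r$, and let $s\ge2$. There is a* local learner*, given $\Gamma$ and the past losses, that plays in $\mathcal C$ from round $s$ onward with the following guarantee. On a valid sequence and on every interval $[s,s']$, its standard regret against $\mathcal C$ is at most $6r\Gamma$ and its movement is at most $6rN$.*

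Set

$$W=1+\frac{V+c\Gamma}{c^2}+N\ln(2N),\qquad\eta=\frac1{c\sqrt W},\qquad r=W^{-3/2},$$

and let $\kappa=1/128$ and $\theta=180\eta c^2/\kappa$. Since $\Gamma/c+N\le W$, we have

$$r(\Gamma+cN)\le\eta c^2.\tag{9}$$

For $z$ in the enlarged body $\mathcal K+rB$, define

$$\mathcal K_z=\mathcal K\cap(z+rB),\qquad h_G(z)=\min_{x\in\mathcal K_z}G\cdot x.$$

The function $h_G$ is bounded. It is convex, being a partial minimum of a linear function over a convex set of pairs $(x,z)$. Moreover, $h_{\tau G}=\tau h_G$ for $\tau\ge0$, and for every vector $E$,

$$|h_{G+E}(z)-h_G(z)-E\cdot z|\le r\|E\|.\tag{10}$$

The state of the algorithm is a probability measure $\pi$ on $\mathcal K+rB$. Its density is proportional to $\exp(-\|z\|^2/(2\eta\theta)-H(z)/\theta)$, where $H$ is bounded and convex. Initially $H=0$. Let $y$ denote the mean of $\pi$.

Relative to the current state, let $\pi_G$ be the probability measure proportional to $e^{-4h_G/\theta}\pi$. Put $D(G)=\mathrm{KL}(\pi_G\|\pi)$ and

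$$F(G)=-\frac\theta4\ln\mathbb E_\pi e^{-4h_G/\theta}=\min_{\pi'}\Big\{\mathbb E_{\pi'}h_G+\frac\theta4\mathrm{KL}(\pi'\|\pi)\Big\}.\tag{11}$$

The second equality is the Gibbs variational principle, and the minimum is attained at $\pi_G$. Call $G$ *significant* if $h_G(y)-F(G)>\kappa\theta$. A significant loss moves the state appreciably once it is repeated a constant number of times.

**Lemma 10** *If $G$ is significant, then $D(G/\kappa)\ge1/4$.*

**Proof** Let $X=4(h_G(y)-h_G)/\theta$. Then $\mathbb E_\pi e^X>e^{4\kappa}$, so Jensen's inequality gives $\mathbb E_\pi e^{X/\kappa}\ge e^4$. On the set $S=\{X\le0\}$, the density of $\pi_{G/\kappa}$ relative to $\pi$ is therefore at most $e^{-4}$.

The point $y$ is interior to $\mathcal K+rB$, so $h_G$ has a subgradient there. Hence $S$ contains the intersection of this body with a half-space containing $y$, and $\pi(S)\ge1/e$ by Lemma 13(i). Pinsker's inequality gives $D(G/\kappa)\ge2(1-e^{-4})^2/e^2>1/4$. ■

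The algorithm plays any point of $\mathcal K_y$ in round 1. It then runs in cycles until the game ends. A cycle beginning at round $s$ has three steps.

1. **Wait.** For $b=1,2,\dots$, test before round $s+b-1$ whether $\ell_{s-1}+\dots+\ell_{s+b-2}$ is significant. If it is not, play that round using a local learner on $\mathcal K_y$ started at round $s$. If it is, let $m$ be this sum divided by $b$, and go to step 2.
2. **Advance.** Let $\tau^*$ be the least real $\tau\ge1$ with $D(\tau m)\ge1/4$, and let $a$ be the mean of $\pi_{\tau^*m}$. Run a fresh local learner on $\mathcal K_a$. Stop after $\lfloor\tau^*\rfloor$ rounds, or as soon as the sum of $\ell_t-m$ over this step has norm greater than $c$. Let $n$ be the number of rounds played in this step.
3. **Update.** Let $G_1$ and $G_2$ be the total loss vectors of steps 1 and 2. Add $h_{G_1}+h_{G_2}$ to $H$, obtaining a new state $\pi^+$ with mean $y^+$.

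By Lemma 10 and continuity, $\tau^*$ exists and $\tau^*\le b/\kappa$. A cycle is *complete* if $n=\lfloor\tau^*\rfloor$, and *interrupted* otherwise. If the game ends before step 2, we regard the cycle as interrupted and set $n=0$, $m=0$, $\tau^*=1$ and $a=y$.

For the analysis, let $P_1$ be the sum of $\ell_{t-1}$ over the waiting rounds $t$, and let $P_2=nm$. Write $E_i=G_i-P_i$. Then $E_1$ is either zero or a difference of two loss vectors. Let $w$ be $\|E_1\|$ plus the distance from $m$ to the last loss of step 2, omitting that distance if $n=0$. The stopping rule gives

$$\|E_1\|+\|E_2\|\le c+w.$$

Let $I$ consist of the rounds of the cycle together with round $s-1$. Writing the two terms of $w$ in terms of deviations gives

$$w\le2\Gamma,\qquad w^2\le8\sum_{t\in I}\|d_t\|^2.\tag{12}$$

We charge the cycle for the following route: from $y$ through the waiting decisions and back, then to $a$, through the advancing decisions and back, and finally to $y^+$. Let $C$ be the loss of the cycle plus $c$ times the length of this route. We compare $C$ with

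$$M=-\theta\ln\mathbb E_\pi e^{-(h_{G_1}+h_{G_2})/\theta}.$$

**Lemma 11** *On a valid sequence, a complete cycle has $C\le M+18\eta w^2$, and an interrupted cycle has $C\le M+18\eta w^2+\theta/32$.*

**Proof** Write $\alpha=\|a-y\|$, $\beta=\|y^+-y\|$ and $k=D(\tau^*m)$. Lemma 13(ii) gives

$$\alpha^2\le2\eta\theta k,\qquad\beta^2\le2\eta\theta\,\mathrm{KL}(\pi^+\|\pi).$$

The Gibbs principle gives $M=\mathbb E_{\pi^+}[h_{G_1}+h_{G_2}]+\theta\,\mathrm{KL}(\pi^+\|\pi)$. Apply (10), and then use a quarter of the divergence in each of two applications of (11). This yields

$$M\ge F(P_1)+F(P_2)+(E_1+E_2)\cdot y^+-r(c+w)+\frac{\beta^2}{4\eta}.$$

The vector $P_1$ is not significant, so $F(P_1)\ge h_{P_1}(y)-\kappa\theta$. The function $\tau\mapsto F(\tau m)$ is concave on $[0,\infty)$ and vanishes at zero. With convexity of $h_m$, this gives

$$F(P_2)\ge\frac n{\tau^*}F(\tau^*m)\ge h_{P_2}(a)+\frac n{\tau^*}\frac{\theta k}4.$$

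By Lemma 9 and (10), the loss of the cycle is at most

$$h_{P_1}(y)+h_{P_2}(a)+E_1\cdot y+E_2\cdot a+r(c+w)+12r\Gamma.$$

Its route has length at most $2(6rN+2r)+2(\alpha+\beta)$.

By (12) and (9), the terms of $C-M$ containing $r$ total at most $18r(\Gamma+cN)\le18\eta c^2$. With $\zeta=3c+w$, we obtain

$$C-M\le\kappa\theta+18\eta c^2+\zeta(\alpha+\beta)-\frac{\beta^2}{4\eta}-\frac n{\tau^*}\frac{\theta k}4.$$

Now use $\zeta\beta\le\eta\zeta^2+\beta^2/(4\eta)$ and $\zeta\alpha\le8\eta\zeta^2+\theta k/16$. Since $9\zeta^2\le162c^2+18w^2$ and $\kappa\theta+180\eta c^2=\theta/64$, we have

$$C-M\le\frac\theta{64}+18\eta w^2+\theta k\Big(\frac1{16}-\frac n{4\tau^*}\Big).$$

In a complete cycle, $n/\tau^*\ge1/2$ and $k\ge1/4$, so the last term is at most $-\theta/64$. In an interrupted cycle, either $k=0$, or $\tau^*>1$ and $k=1/4$ by continuity. The last term is then at most $\theta/64$. ■

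**Theorem 12** *For every $\mathcal K\subseteq B\subset\mathbb R^N$ and known $V,\Gamma>0$, the algorithm above does not use $T$, and on every valid sequence it satisfies*

$$\widetilde R_{A,T}=O\Big(1+\sqrt{V+c\Gamma+c^2N\ln(2N)}\Big).$$

**Proof** Let $\pi^0$ be the initial state, and let $H$ be the function after the final update. The quantities $M$ telescope to $-\theta\ln\mathbb E_{\pi^0}e^{-H/\theta}$.

For $z\in u+rB$ we have $u\in\mathcal K_z$, so $H(z)\le\sum_{t\ge2}\ell_t\cdot u$. Since $\mathcal K+rB\subseteq2B$, we also have $\pi^0(u+rB)\ge e^{-2/(\eta\theta)}(r/2)^N$. Thus

$$\sum M\le\sum_{t\ge2}\ell_t\cdot u+\frac2\eta+\theta N\ln\frac2r.$$

Consider an interrupted cycle other than the last cycle. Its forecast $m$ averages $b$ losses preceding step 2, and $n\le b/\kappa$. Therefore

$$c<\|E_2\|\le\sum_{t\text{ in step 2}}\|d_t\|+n\|m-\mu\|\le\frac1\kappa\sum_{t\in I}\|d_t\|.$$

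Each round belongs to at most two of the sets $I$. Hence at most $1+256\Gamma/c$ cycles are interrupted, and (12) gives $\sum w^2\le16V$.

Round 1, together with the connection from $x_1$ to the first route, contributes at most 3. By Lemma 11,

$$\widetilde R_{A,T}\le3+\frac2\eta+\theta N\ln\frac2r+288\eta V+\frac\theta{32}\Big(1+\frac{256\Gamma}c\Big).$$

Finally, $N\ln W\le N\ln N+W$, so $N\ln(2/r)=O(W)$. The right side is thus $3+O(c\sqrt W)$. ■

Theorems 7 and 12 together prove (3).

## 6. Conclusion

Without SCs, the quadratic variation in a regret bound can be centered at a constant price. With a Euclidean SC, centering $Q$ and $\Lambda$ in Gofer's bound requires a new term that depends on the horizon or the dimension. For fixed budgets and unrestricted dimension, this term is asymptotically $c\sqrt{\ln T/\ln\ln T}$.

**Future work** The main remaining gap is the factor $\sqrt{\ln(2N)}$ in the horizon-free regime. The recent optimal algorithm for nested chasing suggests that it may be removable. Our lower bounds concern the worst decision set, and it would also be useful to determine the price of centering for each individual set.

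## Appendix A. Additional Claims

**Lemma 13** *Let $\pi$ have density proportional to $\exp(-\|z\|^2/(2\sigma^2)-U(z))$ on a convex body, where $U$ is bounded and convex. Let $y$ be its mean.*

*(i) Every half-space containing $y$ has $\pi$-measure at least $1/e$.*

*(ii) Every probability measure $\pi'$ with mean $y'$ satisfies $\|y'-y\|^2\le2\sigma^2\,\mathrm{KL}(\pi'\|\pi)$.*

**Proof** Part (i) is Grünbaum's inequality, which holds for every log-concave density (Lovász and Vempala, 2007).

For (ii), the Brascamp–Lieb (1976) inequality bounds the covariance of any measure of this form by $\sigma^2$ times the identity. This applies to every exponential tilt of $\pi$ by a linear function. Integrating twice gives $\ln\mathbb E_\pi e^{v\cdot(z-y)}\le\sigma^2\|v\|^2/2$. The Gibbs principle then gives $v\cdot(y'-y)\le\mathrm{KL}(\pi'\|\pi)+\sigma^2\|v\|^2/2$. Take $v=(y'-y)/\sigma^2$. ■

## Appendix B. Missing Proofs

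**Proof of the one-dimensional bounds in Theorem 2(i):** Let $\mathcal K=[-1,1]$. A constant sequence with a uniform random sign is valid, and it forces expected regret at least 1.

Next, take $k$ blocks of length $b$, followed by zeros. In block $j$ let every loss be $\xi_ja/b$, with independent uniform signs $\xi_j$. By (5), $V_T\le ka^2/b$ and $\Gamma_T\le2ka$.

If $b=1$, the learner's expected loss is zero. If $a=c$, its expected loss plus SCs is non-negative by (6). In either case, Khintchine's inequality gives expected augmented regret at least $a\,\mathbb E|\sum_j\xi_j|\ge a\sqrt{k/3}$.

First choose $a=b=1$ and $k=\lfloor V/2\rfloor$. This is feasible because $V\le\Gamma$ and $V\le T$. Together with the constant bound, it gives $\Omega(1+\sqrt V)$.

It remains to treat $c\Gamma\ge\max\{V,2\}$. Then $\Gamma^2\le VT\le c\Gamma T$, so $k=\lfloor\Gamma/(2c)\rfloor$ lies in $[1,T/2]$. Choose $a=c$ and $b=\lfloor T/k\rfloor\ge T/(2k)$. We have $\Gamma_T\le\Gamma$ and $V_T\le2k^2c^2/T\le V$. The resulting bound is $\Omega(\sqrt{c\Gamma})$. ■

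**Proof of Proposition 3:** Let $n=\lfloor\log_{21}(2\eta(T-1))\rfloor$. Let $\mathcal K$ be the convex hull of the points

$$p_j=\Big(\frac14+\frac j{4n},\ \frac{(-1)^j}{8\sqrt n},\ \frac{21^{-j}}{32n}\Big)\in B,\qquad0\le j\le n,$$

and let every loss be $\mathbf e_3$.

We claim that $\Pi(-s\mathbf e_3)=p_j$ for $s\in[21^j/4,21^j/2]$. It suffices to check that $32n(p_j+s\mathbf e_3)\cdot(p_i-p_j)\ge0$ for all $i$. The third coordinate contributes $\lambda(21^{j-i}-1)$, where $\lambda=21^{-j}(s+p_j\cdot\mathbf e_3)\in[1/4,1]$.

For $i>j$, the three coordinates contribute at least $2$, $-1$ and $-1$. For $i=j-k$ with $k\ge1$, they contribute at least $-4k$, $-1$ and $(21^k-1)/4\ge5k$. This proves the claim.

Whenever $21^j\ge4\eta$ and $j\le n$, the interval in the claim contains $\eta(t-1)$ for some $t\le T$. Thus OGD visits $p_{j_0},\dots,p_n$ in order, where $j_0$ depends only on $\eta$. Consecutive points are at distance at least $1/(4\sqrt n)$. The standard regret on a constant sequence is non-negative, so $\widetilde R_{A,T}\ge c(n-j_0)/(4\sqrt n)$. ■

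**Proof of Lemma 4:** A round $s$ lies in $I_t$ only for $s\le t<2s$, and then has weight $1/|I_t|\le2/s$. Its total weight is thus at most 2. The first two claims follow from Jensen's inequality.

For the third, let $S_t=\sum_{s\in I_t}d_s$. Then

$$|I_t|(m_t-m_{t-1})=S_t-S_{t-1}-(|I_t|-|I_{t-1}|)(m_{t-1}-\mu).$$

Each round enters and leaves the window at most once, and the window size changes by at most 1 per round. Hence $\sum_{t\ge2}|I_t|\,\|m_t-m_{t-1}\|\le2\Gamma+2\Gamma$. The claim follows from $|I_t|\ge t/2$. ■

**Proof of Lemma 9:** We adapt the Steiner point argument of Bubeck et al. (2020). Let $Z$ and $U$ be uniform on the unit ball and the unit sphere, respectively. Put

$$\phi(L)=\min_{x\in\mathcal C}L\cdot x,\qquad\Phi(L)=\mathbb E\,\phi(L+\Gamma Z).$$

The function $\Phi$ is concave and differentiable. Its gradient is an average of minimizers, and so lies in $\mathcal C$. By the divergence theorem,

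$$\nabla\Phi(L)=\frac N\Gamma\,\mathbb E[\phi(L+\Gamma U)U].\tag{13}$$

Set $S_{s-1}=0$ and $S_t=S_{t-1}+\ell_{t-1}$ for $t\ge s$. The local learner plays $x_t=\nabla\Phi(S_t)$.

Concavity gives $\ell_{t-1}\cdot x_t\le\Phi(S_t)-\Phi(S_{t-1})$. For any $v\in\mathcal C$, we have $\Phi(S_{s'})-\Phi(0)\le S_{s'}\cdot v+2r\Gamma$. Hence

$$\sum_{t=s}^{s'}\ell_{t-1}\cdot(x_t-v)\le2r\Gamma.$$

Since $\sum_t\|\ell_t-\ell_{t-1}\|\le2\Gamma$, replacing $\ell_{t-1}$ by $\ell_t$ adds at most $4r\Gamma$. This proves the regret bound.

For the movement, let $x^*$ minimize $\mu\cdot x$ over $\mathcal C$, and put $q_t=\phi(S_t+\Gamma U)-S_t\cdot x^*$. Superadditivity of $\phi$ gives

$$q_t-q_{t-1}\ge\phi(\ell_{t-1})-\ell_{t-1}\cdot x^*\ge-2r\|d_{t-1}\|.$$

The decreases of $q_t$ therefore total at most $2r\Gamma$. Its net increase satisfies

$$q_{s'}-q_{s-1}\le\Gamma U\cdot x^*-\phi(\Gamma U)\le2r\Gamma.$$

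Thus $\sum_{t=s}^{s'}|q_t-q_{t-1}|\le6r\Gamma$ for every $U$. Since $\mathbb EU=0$, (13) gives $x_t=(N/\Gamma)\,\mathbb E[q_tU]$. The movement is therefore at most $6rN$. ■
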